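# BAYES-OPTIMAL ESTIMATION FOR NONLINEAR GAUSSIAN-FIELD MODELS BASED ON SIGNED COMPOSITE QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study weighted composite quantile regression (WCQR), with weights of either sign, in nonlinear models that are too large to be estimated consistently. The regression function is a Gaussian random field in the parameter, of bounded variance and arbitrary finite rank. The parameter has a known prior whose information density in Gaussian white noise obeys a law of large numbers; no product structure is required. The error density has finite entropy and a logarithmic moment. When a scalar potential has a unique positive minimizer, we show that this minimizer is the limiting Bayes risk, and that every global minimizer of a penalized WCQR criterion over the convex hull of the model is asymptotically the posterior mean. The weights are the classical efficient ones, computed for a Gaussian smoothing of the error density, and they can be selected from the data. Under an entropy condition and a closure condition, the minimization can be carried out in the nonlinear model itself. For polynomial fields with a linear term and a spherical prior, unpenalized WCQR on a sphere of explicit radius is Bayes optimal. We make no claim about computing time.

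*Key words and phrases:* Bayes risk, composite quantile regression, Gaussian comparison, high dimensionality, negative weights, nonlinear regression.

## 1. Introduction

Composite quantile regression (Zou and Yuan (2008)) adds check losses at several levels to obtain an estimator that is both robust and efficient. Bradic, Fan, and Wang (2011) attached nonnegative weights to the levels. Jiang, Jiang, and Song (2012) allowed negative weights and treated the nonlinear model

$$y_i=f(x_i,\beta)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $\beta\in\mathbf R^p$ and the errors are i.i.d. with density $g$. Their aim was to match the best estimator available to someone who knows $g$. Their theory concerns a local minimizer when $p^3/n\to0$, and they asked about much larger $p$.

Negative weights make the loss nonconvex. This cannot be avoided, since convex losses are inefficient unless $g$ is log-concave (Feng et al. (2024)), but it makes global minimizers hard to analyze (see Tu et al. (2026)). A nonlinear $f$ is a second source of nonconvexity.

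When the complexity of the model is comparable to $n$, maximum likelihood is no longer the right benchmark, and the posterior mean takes its place. Its risk is known for generalized linear models with product priors (Barbier et al. (2019)), for multilayer versions of these (Chen and Xia (2023)), and for a class of matrix sensing problems (Xu et al. (2025)). Reeves (2017) proposed formulas for more general priors. Nonlinear Gaussian fields were studied by the replica method in Fyodorov (2019) and Bereyhi et al. (2023).

Less is known about reaching this benchmark by minimizing a penalized loss. Bean et al. (2013) and Advani and Ganguli (2016) derived optimal convex procedures under log-concavity, and Celentano and Montanari (2022) showed that convex penalties fall short in general. Aubin et al. (2020) proposed a nonconvex loss and penalty. Vilucchio et al. (2025) characterized nonconvex minima under weak convexity and a stability condition; see also Liu, Adhikari, and Pandit (2026). For Gaussian errors, the related TAP free energy has a Bayes-optimal local optimum under product priors (Celentano et al. (2023)), and its global optima are Bayes optimal under a spherical prior (Liu and Yu (2026)). In these works the predictor is linear in $\beta$, and the prior or penalty has a special form.

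We consider (1.1) with

$$f(x,\beta)=x'\phi(\beta),\qquad x\sim N(0,I_d),\qquad\|\phi(\beta)\|\le1,\tag{1.2}$$

where $\phi$ is any measurable map and $p$ and $d$ depend on $n$ in any way. Thus $f(x,\cdot)$ is an arbitrary centered Gaussian field of finite rank and variance at most one. Quadratic measurements, low-rank matrix and tensor regression, and signals produced by a generative network are examples. Link-function models such as $\exp(x'\beta)$ are not.

We assume that the prior is information stable, that $g$ has finite entropy and a logarithmic moment, and that a scalar potential has a unique positive minimizer. We then determine the Bayes risk and prove that global minimizers of a penalized signed WCQR criterion attain it. The proof rests on a feature of WCQR that survives negative weights: its gradient is a permutation of a fixed vector, and so has constant length. This makes a Gaussian comparison inequality sharp without any convexity of the loss, the model, or the penalty.

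Section 2 gives the risk formula and the estimators. Section 3 selects the weights from the data, and Section 4 works out an example. Conditions and proofs are in the Appendix.

## 2. Oracle Estimation Based on Signed Composite Quantile Regression

Write $\theta=\phi(\beta)$, so that $y=X\theta+\varepsilon$. We take $\theta$, $X$ and $\varepsilon$ to be independent, and denote the law of $\theta$ by $\mu$. The prediction error of a fitted function $x'm$ is $\|m-\theta\|^2$. The oracle is $m^{\rm B}=E(\theta\mid X,y)$.

Let $\rho_\tau(u)=u(\tau-1\{u<0\})$ and $\tau_k=k/(K+1)$. For a residual vector $u\in\mathbf R^n$ and weights $\omega\in\mathbf R^K$, put

$$L(u;\omega)=\sum_{k=1}^K\omega_k\min_b\sum_{i=1}^n\rho_{\tau_k}(u_i-b).\tag{2.1}$$

The intercepts are profiled before weighting, because a joint minimum over them is $-\infty$ as soon as one weight is negative. If $F_u^{-1}$ is the empirical quantile function of $u$, then

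$$L(u;\omega)=n\int_0^1J_\omega F_u^{-1},\qquad J_\omega(t)=\sum_k\omega_k(\tau_k-1\{t<\tau_k\}).\tag{2.2}$$

This is the dispersion of Jaeckel (1972), with a score that need not be monotone. We have $\|J_\omega\|_2^2=\omega'\Omega\omega$, where $\Omega_{kl}=\min(\tau_k,\tau_l)-\tau_k\tau_l$.

### 2.1. The oracle risk

The model and the prior enter only through the white noise experiment

$$W_s=\sqrt{ns}\,\theta+\xi,\qquad\xi\sim N(0,I_d).$$

Condition (A) asks that its information density, divided by $n$, converge to a constant $I(s)$. Let $g_v$ and $G_v$ be the density and distribution function of $\varepsilon_1+\sqrt vZ$, where $Z\sim N(0,1)$. With ${\rm Ent}$ denoting differential entropy, define for $0\le v\le1$

$$H(v)={\rm Ent}(g_v)-{\rm Ent}(g),\qquad I^\circ(v)=\sup_{s\ge0}\{I(s)-sv/2\},\qquad\Psi=H+I^\circ.$$

Condition (C1) is the entropy and moment requirement on $g$. Condition (C2) says that $\Psi$ has a unique minimizer $v^*$ and that $v^*>0$.

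**Theorem 1** (Oracle risk). *Under Conditions (A) and (C1), the mutual information between $\theta$ and $(X,y)$ is $n\min\Psi+o(n)$. If (C2) also holds, then $E\|m^{\rm B}-\theta\|^2\to v^*$.*

Let $\psi=-g_{v^*}'/g_{v^*}$, $J^*=\psi\circ G_{v^*}^{-1}$ and $s^*=\|J^*\|_2^2$. Thus $s^*$ is the Fisher information of $g_{v^*}$. The proof shows that $v^*=2I'(s^*)$. The regression problem therefore has the same limiting risk as the white noise experiment at level $s^*$.

### 2.2. Estimation by aggregation

Let $\mathbf g_k=g_{v^*}(G_{v^*}^{-1}(\tau_k))$, with $\mathbf g_0=\mathbf g_{K+1}=0$, and take

$$\omega=\Omega^{-1}\mathbf g,\qquad\text{that is,}\qquad\omega_k=(K+1)(2\mathbf g_k-\mathbf g_{k-1}-\mathbf g_{k+1}).\tag{2.3}$$

Up to scale, these are the weights of Jiang, Jiang, and Song (2012) with $g$ replaced by $g_{v^*}$. The function $J_\omega$ averages $J^*$ over the cells of the grid, so $J_\omega\to J^*$ in $L^2$ as $K\to\infty$. Unless $g_{v^*}$ is log-concave, some weights are negative for all large $K$. This happens for every Student distribution, including the Cauchy.

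The penalty is

$$\pi_s(m)=\inf\Big\{{\rm KL}(\nu\|\mu)+\frac{ns}2\int\|t-m\|^2\nu(dt):\ \int t\,\nu(dt)=m\Big\},\tag{2.4}$$

where $\nu$ ranges over probability measures. It is infinite outside the convex hull of the model. It is the penalty whose proximal map is the posterior mean in white noise (Gribonval (2011)), and it resembles the $Q$-aggregation penalty of Dai, Rigollet, and Zhang (2012). We minimize

$$L(y-Xm;\omega)+\pi_s(m),\qquad s=\omega'\Omega\omega.\tag{2.5}$$

The penalty level is thus fixed by the weights. A *near-minimizer* is an estimator whose criterion value is within $o_P(n)$ of the global infimum.

**Theorem 2** (Oracle property). *Suppose that (A), (C1) and (C2) hold and that $J_{\omega_n}\to J^*$ in $L^2(0,1)$, as is the case for (2.3) with any $K_n\to\infty$. Then every near-minimizer $\hat m$ of (2.5) satisfies*

(i) $\|\hat m-\theta\|^2\to v^*$ *in probability; and*

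(ii) $E\|\hat m-m^{\rm B}\|^2\to0$.

**Remark 1.** The potential $\Psi$ may have any number of local minima. The errors need not have a mean or finite Fisher information.

**Remark 2.** No growth condition is placed on $p$. For instance, $p$ may be $\exp(n^\delta)$, with about $n/\log p$ nonzero coefficients. The oracle here knows $g$ and the prior. It does not know the support of $\beta$.

### 2.3. Estimation within the model

One often wants a parameter value rather than an aggregate. Let $\mathcal B_n$ be a set of parameters, and call $\mathcal M=\phi(\mathcal B_n)$ the working model. It need not contain $\theta$. For a radius $r_n$, define

$$\bar\pi_s(c)=-E\sup_{\|m-c\|\le r_n}\{\sqrt{ns}\,\xi'(m-c)-\pi_s(m)\},\qquad c\in\mathcal M.$$

This penalty does not depend on the data. We minimize over $b\in\mathcal B_n$ the criterion

$$L\big((y_i-f(x_i,b))_{i\le n};\omega\big)+\bar\pi_s(\phi(b)),\qquad s=\omega'\Omega\omega.\tag{2.6}$$

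Condition (B1) says that $\mathcal M$ has at most the entropy of a model with $O(n)$ parameters. Condition (B2) says that $\mathcal M$ asymptotically contains $E(\theta\mid W_{s^*})$.

**Theorem 3** (Oracle property within the model). *Suppose that the conditions of Theorem 2, (B1) and (B2) hold, and that $r_n\to0$ slowly enough. Then, for every near-minimizer $\hat\beta$ of (2.6), $\hat m=\phi(\hat\beta)$ satisfies (i) and (ii) of Theorem 2.*

## 3. Data-Driven Weights

The weights (2.3) involve $g$, but they can be selected without knowing it. Enumerate the nonzero rational weight vectors of all lengths as $\omega^{(1)},\omega^{(2)},\dots$, and set aside $k=\lfloor\sqrt n\rfloor$ pairs of observations.

1. For each $j\le\log n$, minimize (2.5) or (2.6) to within one, using $\omega^{(j)}$ and the remaining observations.
2. For each fit, compute its residuals $u_1,\dots,u_{2k}$ on the reserved observations.
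3. Keep the fit with the smallest value of $\sum_{i\le k}|u_{2i}-u_{2i-1}|$.

**Theorem 4** (Adaptivity). *Under (A), (C1) and (C2), the selected fit based on (2.5) satisfies (i) and (ii) of Theorem 2. The same holds for (2.6) if, in addition, (B1) and (B2) hold and $r_n\to0$ slowly enough.*

The prior is still taken as known. The minimizations are global, and we do not assert that they can be done in polynomial time.

## 4. An Example

Let $\beta$ be uniform on the unit sphere of $\mathbf R^p$, with $p/n\to\kappa\in(0,\infty)$. Consider the polynomial field

$$f(x,\beta)=\sum_{k=1}^{k_0}c_k\langle x^{(k)},\beta^{\otimes k}\rangle,\qquad\|\beta\|\le1.$$

The $x^{(k)}$ are independent tensors with i.i.d. standard normal entries. The coefficients are fixed, with $c_1\ne0$ and $\sum c_k^2=1$. Put $\Gamma(q)=\sum c_k^2q^k$. This is the type of model considered by Fyodorov (2019) and Bereyhi et al. (2023) for Gaussian errors.

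**Theorem 5** (Polynomial fields). *Suppose that (C1) holds and that*

$$q\mapsto H(1-\Gamma(q))-\frac\kappa2\{q+\log(1-q)\}\tag{4.1}$$

*has a unique minimizer $q^*$ on $[0,1)$. Then (A) and (C2) hold, with $v^*=1-\Gamma(q^*)$. Let $\hat\beta$ be a global minimizer of the unpenalized WCQR loss over $\{b:\|b\|^2=q^*\}$, with weights (2.3) and $K_n\to\infty$. Then*

$$E\|\hat\beta-E(\beta\mid X,y)\|^2\to0\qquad\text{and}\qquad E\|\hat\beta-\beta\|^2\to1-q^*.$$

## Appendix. Conditions and Proofs of Theorems

### A.1. Regularity conditions

(i) *Condition on the prior.* The information density of a set of data is the logarithm of the ratio of their density given $\theta$ to their marginal density.

(A) For each $s\ge0$, the information density of $W_s$, divided by $n$, converges in probability to a constant $I(s)$.

Given $\theta$, this information density has variance at most $4ns$, and its conditional mean is $2ns$-Lipschitz in $\theta$. Suppose that $\mu$ is invariant under a group of orthogonal maps and that two independent draws lie within $o_P(1)$ of a common orbit. Then (A) only asks that the means converge, which always holds along a subsequence. For polynomial fields this covers spherical priors, suitably scaled bounded i.i.d. coefficients, and given amplitudes placed on a random support.

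(ii) *Conditions on the working model.*

(B1) For $0<r<1$, $\mathcal M$ can be covered by $\exp\{Cn\log(3/r)\}$ balls of radius $r$.

(B2) The distance from $E(\theta\mid W_{s^*})$ to $\mathcal M$ tends to zero in probability.

In Theorem 3, "slowly enough" means that this distance is at most $r_n/2$ with probability tending to one.

(iii) *Conditions involving the error distribution.*

(C1) ${\rm Ent}(g)$ is finite and $E\log(1+|\varepsilon_1|)<\infty$.

(C2) $\Psi$ has a unique minimizer $v^*$ on $[0,1]$, and $v^*>0$.

Uniqueness is generic. With $tn$ observations the potential is $tH+I^\circ$. Its minimum is concave in $t$ and $H$ is strictly increasing, so uniqueness fails for at most countably many $t$.

### A.2. Proofs of Theorems

We prove the information formula by the Hamilton–Jacobi method of Mourrat (2021), which Chen and Xia (2023) applied to regression. We then construct one point at which the criterion is small, using the conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011). Finally, we show that an equally good point far from the oracle would compress $y$ below its entropy.

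Throughout, $C$ denotes a constant, and "w.h.p." means with probability tending to one. We use two groups of standard facts.

First, let $\psi_v=-g_v'/g_v$ and $Y=\varepsilon_1+\sqrt vZ$ for $v>0$. Then $\psi_v(Y)=v^{-1/2}E(Z\mid Y)$, the map $y\mapsto y-v\psi_v(y)$ is nondecreasing, and

$$2H'(v)=E\psi_v(Y)^2,\qquad2H''(v)=-E\psi_v'(Y)^2<0;\tag{A.1}$$

see Guo et al. (2011). Under (C1), $H(v)\to0$ as $v\to0$. This follows from lower semicontinuity of relative entropy with respect to the Cauchy law.

Second, realize all the $W_s$ through a Brownian motion, as $\sqrt{ns}W_s=ns\theta+\mathrm B(ns)$. Suppose that other data, independent of $\mathrm B$ given $\theta$, are observed as well. Let $i(s)$, $m_s$ and $\Sigma_s$ be the resulting information density, posterior mean and posterior covariance. The formula of Duncan (1970) gives

$$i(s_2)-i(s_1)=\frac n2\int_{s_1}^{s_2}\|\theta-m_t\|^2dt+\text{a centered term of variance at most }n(s_2-s_1).\tag{A.2}$$

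In particular, $I$ is concave with slopes in $[0,1/2]$, and $I(s)=\min_{0\le v\le1}\{I^\circ(v)+sv/2\}$.

**Lemma A.1.** *Suppose that $i(t)/n\to F(t)$ in probability for every $t$, and that $F$ is differentiable at $s>0$. Put $v=2F'(s)$. Then $\|\theta-m_s\|^2\to v$ in probability, $E\|\Sigma_s\|_F^2\to0$, and $\limsup_n|E\,{\rm tr}\,\Sigma_t-v|\to0$ as $t\to s$.*

**Proof.** By (A.2), integrals of the decreasing function $E\,{\rm tr}\,\Sigma_t$ converge to increments of $2F$. This gives the last claim.

For $t>s$, we have $E\|m_t-m_s\|^2=E\,{\rm tr}\,\Sigma_s-E\,{\rm tr}\,\Sigma_t$. The first claim follows on replacing $m_t$ by $m_s$ in (A.2) with $s_1=s$, dividing by $n(s_2-s)$, and letting $n\to\infty$ and then $s_2\downarrow s$.

Finally, the best linear use of the observation between $s$ and $s+1/n$ lowers the risk by $E\,{\rm tr}\{\Sigma_s^2(I_d+\Sigma_s)^{-1}\}\ge E\|\Sigma_s\|_F^2/2$. By the last claim, this tends to zero. ∎

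**Lemma A.2.** *Let $F(t,s)$ be Lipschitz on $[0,\infty)^2$ and concave in $s$, with $0\le2\partial_sF\le1$. Suppose that $\partial_tF=H_0(2\partial_sF)$ almost everywhere, where $H_0$ is smooth, concave and nondecreasing on $[0,1]$. Put $F^\circ(v)=\sup_{s\ge0}\{F(0,s)-sv/2\}$. Then*

$$F(t,s)=\min_{0\le v\le1}\{tH_0(v)+F^\circ(v)+sv/2\}.$$

**Proof.** Fix $v$ and let $\sigma=2H_0'(v)$. Concavity gives $\partial_tF-\sigma\partial_sF\le H_0(v)-\sigma v/2$. Integrating along lines,

$$F(t,s)\le F(0,s+\sigma t)+t\{H_0(v)-\sigma v/2\}\le tH_0(v)+F^\circ(v)+sv/2.$$

For the converse, mollify $F$ one-sidedly to obtain $\tilde F$. Put $\tilde v=2\partial_s\tilde F$ and $\sigma=2H_0'(\tilde v)$. Along the solution of $\dot s=-\sigma$ that ends at $(t,s)$,

$$\tilde F(t,s)=\tilde F\Big(0,s+\int_0^t\sigma\Big)+\int_0^t\{H_0(\tilde v)-\sigma\tilde v/2\}+\int_0^t\{\partial_t\tilde F-H_0(\tilde v)\}.$$

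Up to the mollification error, the first term is $F^\circ(v_0)+(s+\int\sigma)v_0/2$ for some $v_0$. By concavity of $H_0$, the first two terms then add up to at least $tH_0(v_0)+F^\circ(v_0)+sv_0/2$.

Since $\sigma$ is nondecreasing in $s$, the backward flow has Jacobian at least one. The average of the last term over any interval of values of $s$ is therefore bounded by a multiple of a local $L^1$ norm of $\partial_t\tilde F-H_0(\tilde v)$. This norm tends to zero with the mollification, and continuity in $s$ completes the proof. ∎

Call an error law *regular* if it is the convolution of a compactly supported law and a nondegenerate normal law. Let $i(t,s)$ be the information density of $\lfloor tn\rfloor$ observations together with $W_s$.

**Lemma A.3.** *Under (A), for regular errors and all $t,s\ge0$, $i(t,s)/n$ converges in $L^1$ to*

$$F(t,s)=\min_{0\le v\le1}\{tH(v)+I^\circ(v)+sv/2\}.\tag{A.3}$$

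**Proof.** Suppose first that $i(t,s)/n$ converges in $L^1$ to some deterministic $F$ at every point. One observation carries bounded information, so $F$ is Lipschitz. It is concave in $s$ by (A.2).

Take a point with $s>0$ at which $v=2\partial_sF$ exists. Let $m$ be the posterior mean and $\theta^1,\theta^2$ independent posterior draws. Lemma A.1 gives $\|\theta^1-m\|^2\to v$ and $\|\theta^1-\theta^2\|^2\to2v$. For a new covariate $x$, let $\nu$ be the law of $x'(\theta-m)$ given the data and $x$. Its characteristic function satisfies

$$E|\hat\nu(w)-e^{-w^2v/2}|^2=Ee^{-w^2\|\theta^1-\theta^2\|^2/2}-2e^{-w^2v/2}Ee^{-w^2\|\theta^1-m\|^2/2}+e^{-w^2v}\to0.$$

Hence $\nu\to N(0,v)$ weakly in probability. The densities $\nu*g$ are uniformly bounded and their second moments have bounded mean, so $E\,{\rm Ent}(\nu*g)\to{\rm Ent}(g_v)$. The information in the next observation thus tends to $H(v)$. Summing over observations gives $\partial_tF=H(2\partial_sF)$ almost everywhere, and Lemma A.2 gives (A.3).

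We now remove the supposition. We have $|\log g(u)|\le C(1+u^2)$. By Jensen's inequality, deleting one observation changes $i(t,s)$ by a term with bounded second moment given $\theta$. The Efron–Stein and Gaussian Poincaré inequalities then give ${\rm Var}\{i(t,s)\mid\theta\}\le Cn$.

The array $D_n(\theta)=(E\{i(t,s)\mid\theta\}/n)$, indexed by rational $(t,s)$, lies in a compact product of intervals. Pass to a subsequence along which it converges in law, and let $F$ be in the support of the limit. By (A), $F(0,\cdot)=I$. There are sets $\Theta_n$ with $\log\mu(\Theta_n)=o(n)$ on which each coordinate of $D_n$ converges uniformly to that of $F$.

Condition the prior on $\Theta_n$. The new marginal density of the data is at most $1/\mu(\Theta_n)$ times the old one. Under the new law, the two information densities therefore differ by $o(n)$ in $L^1$. So the supposition holds for the conditioned prior at rational points. It extends to all points, because increments of $i$ have mean $O(1+n|\Delta t|+n|\Delta s|)$ and a negative part of mean at most one.

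Hence $F$ is given by (A.3). Every subsequential limit law is the same point mass, which proves the lemma. ∎

To handle general errors, let $R_i=\lfloor\varepsilon_i\rfloor1\{|\varepsilon_i|>M\}$ for an integer $M$, and put

$$\varepsilon_i^M=\varepsilon_i-R_i+M^{-1/2}Z_i,$$

with independent standard normal $Z_i$. These errors are regular. Quantities computed from them carry the index $M$.

**Proof of Theorem 1.** Let $V$ be a random vector independent of the errors. By data processing, adding the normal terms to $V+\varepsilon$ raises its entropy by at most $nH(1/M)$. Subtracting $R$ changes the entropy by at most $n$ times the Shannon entropy of $R_1$. The latter tends to zero as $M\to\infty$ because of the logarithmic moment.

Thus $H_M\to H$ uniformly, and the normalized mutual informations of the two models differ by $o(1)$ as $M\to\infty$, uniformly in $n$. So $Ei(t,s)/n$ converges to (A.3) under (C1). This proves the first claim.

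By (A.2), the lower limit of the Bayes risk is at least $2\{F(1,s)-F(1,0)\}/s$. This is at least any minimizer in (A.3) at $(1,s)$. Under (C2) these minimizers tend to $v^*$ as $s\to0$, so

$$\liminf E\|m^{\rm B}-\theta\|^2\ge v^*.\tag{A.4}$$

The matching upper bound follows from Theorem 2(i), whose proof does not use it. ∎

From now on, write $v=v^*$, $s=s^*$, $a=\sqrt{ns}$ and $W=W_s$. Minimality of $v$ gives

$$I^\circ(w)\ge I^\circ(v)-\{H(w)-H(v)\},\qquad0\le w\le1.\tag{A.5}$$

Since $H$ is strictly concave and $2H'(v)=s$, the function $I^\circ(w)+sw/2$ is minimized only at $w=v$. Hence $I$ is differentiable at $s$, with $2I'(s)=v$ and $I(s)=I^\circ(v)+sv/2$. In particular, Lemma A.1 applies to $W$.

Let $\eta(W)$ and $\Sigma$ be the posterior mean and covariance given $W$. The Gibbs variational principle gives

$$\Lambda(w):=\log\int e^{aw't-a^2\|t\|^2/2}\mu(dt)=\max_m\{aw'm-a^2\|m\|^2/2-\pi_s(m)\}.\tag{A.6}$$

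The maximum is attained at $\eta(w)$, and $\nabla\Lambda=a\eta$. For a function $\Phi$ on the unit ball, define

$$\mathcal W_\lambda(\Phi)=E\sup_m\exp\{\Phi(m)+\sqrt\lambda\,\xi'm-\lambda\|m\|^2/2\}.$$

This is a weighted Wills functional; see Mourtada (2023) for its connection with coding. A shift of $\xi$ shows that it is unchanged if $m$ is replaced by $m-c$ in the last two terms. Let "pen" denote either $\pi_s$ or $\bar\pi_s$, the latter being $+\infty$ outside $\mathcal M$.

**Lemma A.4.** *Under the conditions of Theorem 2 or Theorem 3, respectively:*

(a) *w.h.p., $\|Xm\|^2\le Cn+4\,{\rm pen}(m)$ for all $m$;*

(b) $\mathcal W_{ns}(-{\rm pen})\le e^{o(n)}$;

(c) *there is a function $\tilde m$ of $W$ such that $\|\tilde m-\eta\|=o_P(1)$, the quantity $\chi=\xi'\tilde m/a$ is within $o_P(1)$ of $[0,v]$, and ${\rm pen}(\tilde m)\le n\{I^\circ(v)+s\chi\}+o_P(n)$;*

(d) *replacing $s$ by $s+o(1)$ changes ${\rm pen}$ by at most $o(1)(n+|{\rm pen}|)$, uniformly.*

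**Proof.** Consider $\pi_s$ first. Since $E\int e^{\|Xt\|^2/4}\mu(dt)\le2^{n/2}$, part (a) follows from Markov's inequality, the Gibbs principle and Jensen's inequality. By (A.6), $\mathcal W_{ns}(-\pi_s)=Ee^{\Lambda(\xi)}=1$. Part (d) holds because the variance in (2.4) is at most one.

For (c), take $\tilde m=\eta$. Gaussian integration by parts and Lemma A.1 give

$$E(\xi'\eta-a\,{\rm tr}\,\Sigma)^2=E\|\eta\|^2+a^2E\|\Sigma\|_F^2=o(n),$$

so $\chi\to v$. By (A.6), the information density of $W$ equals $\pi_s(\eta)-a\xi'(\eta-\theta)+a^2\|\eta-\theta\|^2/2$. Therefore

$$\pi_s(\eta)-a\xi'\eta=nI^\circ(v)+o_P(n).\tag{A.7}$$

Now consider $\bar\pi_s$, and write $r=r_n$. The function $a_1\mapsto E\sup_{\|m-c\|\le r}\{a_1\xi'm-\pi_s(m)\}$ is convex and at most $a_1^2/2$. This gives (d), and also $\bar\pi_s\ge-a^2/2$. By (B1) and Dudley's bound, $\mathcal M$ has Gaussian width $O(\sqrt n)$. Hence $\sup_{\mathcal M}\|Xc\|\le C\sqrt n$ w.h.p., which gives (a).

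Let $\mathcal N\subset\mathcal M$ be a minimal $r/2$-net. Put $V_\rho(c;w)=\sup_{\|m-c\|\le\rho}\{aw'(m-c)-\pi_s(m)\}$ and

$$\Delta(w)=\sup_{c,c_1\in\mathcal M,\ \|c-c_1\|\le r}aw'(c-c_1)+\max_{c\in\mathcal N,\ \rho\in\{r,2r\}}|V_\rho(c;w)-EV_\rho(c;\xi)|,$$

omitting terms with $V_\rho=-\infty$. The function $\Delta$ is $3ar$-Lipschitz. Dudley's bound and Gaussian concentration give $E\Delta(\xi)\le Cnr\sqrt{\log(3/r)}=o(n)$.

Each $r$-ball centered in $\mathcal M$ lies in a $2r$-ball centered at a nearest point of $\mathcal N$. Together with (A.6), this gives, for all $w$ and all $c\in\mathcal M$,

$$aw'c-a^2\|c\|^2/2-\bar\pi_s(c)\le\Lambda(w)+\Delta(w)+3ra^2.\tag{A.8}$$

Since $e^\Lambda$ is the density of $W$ with respect to the law of $\xi$, we obtain $\mathcal W_{ns}(-\bar\pi_s)\le e^{3ra^2}Ee^{\Delta(W)}=e^{o(n)}$. This is (b).

Let $\tilde m$ be the point of $\mathcal N$ nearest to $\eta$. By (B2), $\|\tilde m-\eta\|\le r$ w.h.p. On that event,

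$$\bar\pi_s(\tilde m)\le\pi_s(\eta),\qquad\bar\pi_s(\tilde m)-a\xi'\tilde m\le\pi_s(\eta)-a\xi'\eta+\Delta(\xi).\tag{A.9}$$

The second inequality and (A.7) give the bound on the penalty in (c). The first, with (A.8) at $w=W$, gives $\chi\le v+o_P(1)$.

Finally, apply (A.8) at $w=a\theta+\tilde\xi$, where $\tilde\xi$ is an independent copy of $\xi$. We have $a\tilde\xi'\tilde m=o_P(n)$ and, by concentration, $\Lambda(w)=\Lambda(W)+o_P(n)$. It follows that $\bar\pi_s(\tilde m)\ge\pi_s(\eta)-a\xi'\eta-o_P(n)$. Comparison with (A.9) gives $\chi\ge-o_P(1)$. ∎

We next introduce a regularized loss. Let $\psi_M$ be the score of $g_v^M$. It converges locally uniformly to $\psi$ as $M\to\infty$, and its fourth moment is at most $3/v^2$. We can therefore choose $\varrho_M\to1$ so that $J_M=\varrho_M\psi_M\circ(G_v^M)^{-1}$ satisfies $\|J_M\|_2^2<s$ and $J_M\to J^*$ in $L^2$.

Put $\ell_M=\varrho_M\,g_v^M\circ(G_v^M)^{-1}$. For $u\in\mathbf R^k$ with mean $\bar u$, define

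$$L_k(u)=k\int_0^1J_MF_u^{-1}+|\bar u|=k\sum_{i<k}\ell_M(i/k)(u_{(i+1)}-u_{(i)})+|\bar u|.$$

This function is positively homogeneous, positive away from zero, and $\sqrt{ks}$-Lipschitz for large $k$. Integrating over the mean and the spacings gives

$$N_k:=\int e^{-L_k}=\frac{2\,k!}{\prod_{i<k}k\,\ell_M(i/k)},\qquad\frac{\log N_k}k\to{\rm Ent}(g_v^M)-1-\log\varrho_M.\tag{A.10}$$

The Riemann sums converge because $\psi_M(y)\to\pm\infty$ as $y\to\pm\infty$, so that $\ell_M(t)$ lies between a multiple of $t(1-t)$ and a constant.

Below we let $M=M_n\to\infty$ so slowly that the countably many limit statements used for fixed $M$ remain valid.

**Lemma A.5.** *For every $\iota>0$, w.h.p. there is a point $m$ with ${\rm pen}(m)\le Cn$ and*

$$L_n(\varepsilon^M+X(\theta-m))+{\rm pen}(m)\le n\{1+I^\circ(v)+\iota\}.$$

**Proof.** Only existence is claimed, so the construction may use $\theta$ and the errors.

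*Step 1: a Lipschitz approximation of $\eta$.* For $0<h<1$, let $\Lambda_h(w)=\min_z\{\Lambda(z)+\|w-z\|^2/(2h^2)\}$ and $\eta_h=\nabla\Lambda_h/a$. Then $\Lambda_h$ is convex, $\Lambda-h^2a^2/2\le\Lambda_h\le\Lambda$, and $\eta_h$ is $1/(ah^2)$-Lipschitz. Monotonicity of $\nabla\Lambda$ gives $(\eta-\eta_h)'\eta_h\ge0$, so

$$E\|\eta-\eta_h\|^2\le E(\eta-\eta_h)'\eta=E(\eta-\eta_h)'\theta.$$

Let $\Sigma_t$ be the posterior covariance given $W_t$, and let $D(t)$ be the relative entropy of $W_t$ with respect to $\xi$. Then $2D'(t)=n(E\|\theta\|^2-E\,{\rm tr}\,\Sigma_t)$ and $E\Lambda(W)=D(s)$. The Gibbs principle gives $E\Lambda(W-ha\theta)\le D((1-h)^2s)$. By convexity of $\Lambda_h$,

$$ha^2E\eta_h'\theta\ge D(s)-D((1-h)^2s)-h^2a^2/2.$$

It follows that $E\|\eta-\eta_h\|^2\le E\,{\rm tr}\,\Sigma_{(1-h)^2s}-E\,{\rm tr}\,\Sigma_s+h$. By Lemma A.1, this vanishes as $n\to\infty$ and then $h\to0$.

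*Step 2: correlated noises.* Put $\delta(\xi)=\theta-\eta(a\theta+\xi)$. For standard normal vectors $\xi,\tilde\xi$ with correlation $\gamma$, let $A_n(\gamma)=E\{\delta(\xi)'\delta(\tilde\xi)\mid\theta\}$. By the Hermite expansion, this is a power series with nonnegative coefficients. Step 1 and the Gaussian Poincaré inequality give

$$\delta(\xi)'\delta(\tilde\xi)=A_n(\gamma)+o_P(1).\tag{A.11}$$

For $0<\gamma<1$, realize the two noises by Brownian paths that agree up to time $\gamma ns$, and let $\eta_0=E(\theta\mid W_{\gamma s})$. The two posterior means are i.i.d. given $\theta$ and the common path. Hence $A_n(1)-A_n(\gamma)\le E(\|\eta-\eta_0\|^2\mid\theta)$. Also $(\theta-\eta)'(\eta-\eta_0)\to0$, because $E\|\Sigma\|_F^2\to0$. Lemma A.1 therefore gives $\|\eta-\eta_0\|^2\to2I'(\gamma s)-v$ wherever the derivative exists.

There are sets of $\mu$-probability tending to one on which these limits (for countably many $h$ and a countable dense set of $\gamma$) and those of Lemma A.4(c) hold conditionally on $\theta$. It suffices to treat a deterministic sequence of points in these sets, and a subsequence along which each coefficient of $A_n$ converges. The limiting series $A$ satisfies

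$$0\le v-A(\gamma)\le2I'(\gamma s)-v\qquad\text{for almost all }\gamma\in(0,1).\tag{A.12}$$

Thus $A(1)=v$, and $A_n\to A$ uniformly on $[-1,1]$.

*Step 3: a contraction.* Let $\kappa_0=-2H''(v)$. Insert a Taylor expansion of $H$ in (A.5), and use the formula for $I$ in terms of $I^\circ$. As $h\downarrow0$, this gives

$$I(s-h)\ge I(s)-hv/2-h^2/(4\kappa_0)-o(h^2).$$

With (A.12) and the convexity of $A$, we obtain $A'(1)\le s/\kappa_0$.

Let $B(w)=s^{-1}E\{\psi(\varepsilon_1+Z_1)\psi(\varepsilon_1+Z_2)\}$, where $(Z_1,Z_2)$ is centered normal with variances $v$ and covariance $w$. This is also a power series with nonnegative coefficients. By (A.1), $B(v)=1$ and $B'(v)=\kappa_0/s$.

So $T=B\circ A$ is a probability generating function with $T'(1)\le1$. It is not the identity. Otherwise $B$ would be linear with $B(0)=0$, and $\psi$ would be a nonzero affine function vanishing at almost every value of $\varepsilon_1$. By the extinction criterion for branching processes, the iterates $T^j(0)$ tend to one.

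*Step 4: the construction.* Fix an integer $j_0$, and assume $d>j_0$ by appending coordinates. We choose orthonormal vectors $\mathbf e_j\in\mathbf R^d$ and $\mathbf u_j\in\mathbf R^n$ adaptively, revealing $X\mathbf e_1,X'\mathbf u_1,X\mathbf e_2,\dots$ in turn.

Let $\zeta_j$ be $X\mathbf e_j$ with its components along $\mathbf u_1,\dots,\mathbf u_{j-1}$ replaced by fresh standard normal variables. Let $\xi_j$ be $X'\mathbf u_j$ with its components along $\mathbf e_1,\dots,\mathbf e_j$ replaced in the same way. Let $\xi_0$ be an additional independent standard normal vector. By Gaussian conditioning, all these vectors are standard normal, independent of each other and of the errors. For a bounded $\delta$ in the span of $\mathbf e_1,\dots,\mathbf e_j$,

$$X\delta=\sum_{l=1}^j(\mathbf e_l'\delta)\zeta_l+\sum_{l=1}^{j-1}(\xi_l'\delta)\mathbf u_l+O_P(1).\tag{A.13}$$

For a unit vector $c=(c_0,\dots,c_{j_0})$, write $\xi(c)=\sum c_l\xi_l$. Start from $c^0=(1,0,\dots,0)$. At step $j\le j_0$, proceed as follows.

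- Put $\delta_j=\delta(\xi(c^{j-1}))$, and choose $\mathbf e_j$ so that $\delta_j$ lies in the span of $\mathbf e_1,\dots,\mathbf e_j$.
- Put $z_j=\varepsilon^M+\sum_{l\le j}(\mathbf e_l'\delta_j)\zeta_l$, and choose $\mathbf u_j$ so that $\psi_M(z_j)$ lies in the span of $\mathbf u_1,\dots,\mathbf u_j$.
- Let $c^j$ hold, in positions $1,\dots,j$, the coordinates of $\psi_M(z_j)/\|\psi_M(z_j)\|$ in this basis, rounded to a fixed finite $h$-net of the unit sphere.

At step $j_0+1$, put $m=\tilde m(a\theta+\xi(c^{j_0}))$ and $\delta_{j_0+1}=\theta-m$, and define $z_{j_0+1}$ as before.

The $c^j$ take finitely many values. Thus (A.11) and Lemma A.4(c) hold simultaneously for all their possible values. Since $\psi_M$ is Lipschitz, the laws of large numbers for the $z_j$ hold uniformly in the coefficients of the $\zeta_l$. Consequently $\gamma_j=(c^{j-1})'c^j$ satisfies

$$\gamma_1=0,\qquad\gamma_{j+1}=T(\gamma_j)+O(h)+o_P(1),\qquad\|z_{j+1}-z_j\|^2/n=2\{v-A(\gamma_j)\}+o_P(1).$$

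By Step 3, the last quantity at $j=j_0$ is as small as we wish if $j_0$ is large and $h$ is then small.

For fixed $c$, the vector $\xi_l-c_l\xi(c)$ is independent of $\xi(c)$. Hence $\xi_l'\delta_{j_0+1}=-a\chi c_l^{j_0}+O_P(1)$. Also $\|\psi_M(z_{j_0})\|/a\to1$. By (A.13), $\varepsilon^M+X(\theta-m)$ is therefore w.h.p. within an arbitrarily small multiple of $\sqrt n$ of

$$z_{j_0}-\chi\psi_M(z_{j_0}).$$

For $0\le\chi\le v$, the map $y\mapsto y-\chi\psi_M(y)$ is nondecreasing, so it preserves ranks. The empirical law of $z_{j_0}$ approaches $G_v^M$ in quadratic Wasserstein distance, and $\int y\psi_M(y)\,dG_v^M(y)=1$. The value of $L_n$ at the displayed vector is thus $n(1-s\chi)+o_P(n)$. Adding the bound of Lemma A.4(c) completes the proof. ∎

We use the following inequality of Gordon (1985). Let $(A_{ij})$ and $(B_{ij})$ be finite centered Gaussian arrays with $EA_{ij}A_{kl}\ge EB_{ij}B_{kl}$, and with equality when $i=k$. Then, for any constants $c_{ij}$, $\max_i\min_j(A_{ij}+c_{ij})$ is stochastically smaller than $\max_i\min_j(B_{ij}+c_{ij})$. Applying it to exponential moments is an idea of Stojnic (2013).

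Let $X_k$ consist of $k\le n$ rows of $X$. Let $U$ have density $e^{-L_k}/N_k$, and let $\zeta\sim N(0,I_k)$ be independent of $U$.

**Lemma A.6.** *For large $k$, any $\Phi$, any $\|c\|\le1$, any $t_0\ge0$ and any Borel set $\mathcal E$,*

$$E\int_{\mathcal E}\sup_{\|m-c\|\ge t_0}e^{\Phi(m)-L_k(u-X_k(m-c))}\frac{du}{N_k}\le Cn\,\mathcal W_{ks}(\Phi)\sup_{t\ge t_0}P(U+t\zeta\in\mathcal E)^{1/2}.$$

**Proof.** Put $\lambda=ks$ and $\delta=m-c$. It suffices to treat each of $O(n)$ shells $t\le\|\delta\|\le t+1/n$. Since $L_k$ is $\sqrt\lambda$-Lipschitz,

$$-L_k(u-X_k\delta)=\sup_z\min_{\|w\|=1}\{-L_k(z)+\sqrt\lambda\,w'(u-z-X_k\delta)\}.$$

Compare the processes $-w'X_k\delta+\|\delta\|Z$ and $-\|\delta\|w'\zeta+\xi'\delta$, with outer index $(\delta,z)$ and inner index $w$. Their covariances differ by

$$(1-w_1'w_2)(\|\delta_1\|\|\delta_2\|-\delta_1'\delta_2)\ge0,$$

with equality when $\delta_1=\delta_2$. Gordon's inequality, extended from finite index sets by approximation, gives

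$$E\sup_me^{\Phi(m)-L_k(u-X_k\delta)+\sqrt\lambda\|\delta\|Z}\le E\sup_me^{\Phi(m)+\sqrt\lambda\xi'\delta-L_k(u-\|\delta\|\zeta)}.$$

On the left, restrict to $Z>0$ and extract the factor $E[e^{\sqrt\lambda tZ};Z>0]\ge e^{\lambda t^2/2}/2$. On the shell, $\lambda t^2=\lambda\|\delta\|^2+O(1)$. Hence

$$E\sup_me^{\Phi(m)-L_k(u-X_k\delta)}\le C\,\mathcal W_\lambda(\Phi)\,Ee^{-L_k(u-t\zeta)+\sqrt\lambda\|\zeta\|/n}.$$

Integrate over $\mathcal E$ and apply the Cauchy–Schwarz inequality, noting that $Ee^{2\sqrt\lambda\|\zeta\|/n}\le C$. ∎

**Lemma A.7.** *For each $t_0>0$ there are $\vartheta,c_0>0$, not depending on $M$, such that for large $k$*

$$\sup_{t\ge t_0}P\{L_k(U+t\zeta)\le k(1+\vartheta)\}\le e^{-c_0k}.$$

**Proof.** By homogeneity, the symmetric decreasing rearrangement of $e^{-L_k}$ is $e^{-\|u\|/\sigma}$ for some $\sigma$. By (A.10) and Stirling's formula, $k\sigma^2\le C_1$, uniformly in $M$.

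Riesz's inequality (Lieb and Loss (2001), Theorem 3.7) states that $\iint f_1(u)f_2(u-w)f_3(w)\,du\,dw$ does not decrease when the three nonnegative functions are rearranged. The probability in question is therefore at most $P\{\|U^*+t\zeta\|\le\sigma k(1+\vartheta)\}$, where $U^*$ is spherically symmetric and $\|U^*\|/\sigma$ has the Gamma$(k)$ law.

Outside an exponentially unlikely event, $\|U^*\|\ge\sigma k(1-\vartheta)$, the component of $\zeta$ along $U^*$ is at least $-\vartheta\sqrt k$, and the orthogonal part of $\zeta$ has squared length at least $k/2$. Then

$$\|U^*+t\zeta\|^2-\sigma^2k^2(1+\vartheta)^2\ge k\{t^2/2-4C_1\vartheta-2\sqrt{C_1}\,t\vartheta\}.$$

This is positive for all $t\ge t_0$ if $\vartheta$ is small. ∎

**Proof of Theorems 2 and 3.** *Step 1: passing to the regularized loss.* The loss (2.2) is $C\sqrt n$-Lipschitz. By Lemma A.4(a) and (d), the criterion at $m$ is w.h.p. at least $L(\varepsilon;\omega_n)+{\rm pen}(m)/2-Cn$. Comparison with the point of Lemma A.5 shows that w.h.p. $|{\rm pen}(\hat m)|\le Cn$ and $\|X(\theta-\hat m)\|\le C\sqrt n$.

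Uniformly over $\|z\|\le C\sqrt n$, we have

$$L(\varepsilon+z;\omega_n)-L(\varepsilon;\omega_n)=L_n(\varepsilon^M+z)-L_n(\varepsilon^M)+o_P(n).\tag{A.14}$$

To see this, note that an increment of $n\int JF_u^{-1}$ is linear in $J$ and at most $\sqrt n\|J\|_2\|z\|$ in absolute value. Both scores may thus be replaced by a single Lipschitz function close to $J^*$. The normal part of $\varepsilon^M$ has length $o_P(\sqrt n)$ and may be dropped.

The vectors $\varepsilon+tz$ and $\varepsilon-R+tz$ differ in $o_P(n)$ coordinates, so the ranks of their other coordinates differ by $o_P(n)$. The gradients at these two points therefore differ by $o_P(\sqrt n)$. Integrating over $0\le t\le1$ gives (A.14).

Let $y^M=X\theta+\varepsilon^M$ and $\hat u=y^M-X\hat m$. By (A.14) and Lemmas A.4(d) and A.5,

$$L_n(\hat u)+{\rm pen}(\hat m)\le n\{1+I^\circ(v)\}+o_P(n).\tag{A.15}$$

*Step 2: a random split.* Fix $t_0>0$, and take $\vartheta$ and $c_0$ from Lemma A.7. Choose a small $\alpha>0$. Then choose $0<s_0<c_0\alpha/2$ at which every $F_M(1-\alpha,\cdot)$ is differentiable. Split the observations at random, independently of everything else, into groups 1 and 2 of sizes $n-k$ and $k=\lceil\alpha n\rceil$.

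Let $c=E(\theta\mid X_{(1)},y^M_{(1)},W_{s_0})$. By Lemmas A.1 and A.3, $\|c-\theta\|^2$ is within $o_P(1)$ of a minimizer of $(1-\alpha)H_M(w)+I^\circ(w)+s_0w/2$. By (C2), this minimizer is as close to $v$ as we wish when $\alpha$ is small.

Given $\theta$ and $c$, the entries of $y^M_{(2)}-X_{(2)}c$ are i.i.d. with law $G^M_{\|c-\theta\|^2}$. Put $\mathcal E=\{u:L_k(u)\le k(1+\vartheta)\}$. Since $\int J_M(G_v^M)^{-1}=\varrho_M\to1$ and $L_k$ is Lipschitz, for small $\alpha$ we have, w.h.p.,

$$\big|\|c-\theta\|-\sqrt v\big|\le t_0\qquad\text{and}\qquad y^M_{(2)}-X_{(2)}c\in\mathcal E.\tag{A.16}$$

The vector $\hat u$ is independent of the split. For fixed $M$, the empirical laws of its two parts have bounded second moments and are within $o_P(1)$ of $F_{\hat u}$ in the $L^1$ Wasserstein distance. Approximating $J_M$ in $L^2$ by bounded functions gives

$$L_{n-k}(\hat u_{(1)})+L_k(\hat u_{(2)})=L_n(\hat u)+o_P(n).\tag{A.17}$$

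*Step 3: excluding distant minimizers.* Regard $c$ as a function of $(X_{(1)},y_{(1)},w)$, and define

$$S(X,y,w)=\frac{1\{y_{(2)}-X_{(2)}c\in\mathcal E\}}{N_{n-k}N_k}\sup_{\|m-c\|\ge t_0}e^{-L_{n-k}(y_{(1)}-X_{(1)}m)-L_k(y_{(2)}-X_{(2)}m)-{\rm pen}(m)}.$$

Apply Lemmas A.6 and A.7 to group 2, holding group 1 and $w$ fixed. Next apply Lemma A.6 to group 1 with $c=0$, $t_0=0$ and $\mathcal E=\mathbf R^{n-k}$, holding fixed the normal vector in the first Wills functional. The two independent normal vectors combine into one. By Lemma A.4(b), uniformly in $w$,

$$E\int S(X,y,w)\,dy\le Cn^2e^{-c_0k/2}\,\mathcal W_{ns}(-{\rm pen})\le e^{-c_0k/2+o(n)}.$$

Let $\mathcal Z$ be the density of $(y^M,W_{s_0})$ given $X$, relative to Lebesgue measure times the standard normal law. By Markov's inequality, w.h.p. $S/\mathcal Z\le e^{-c_0k/2+o(n)}$ at the observed data. By Lemma A.3 and the law of large numbers,

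$$-\log\mathcal Z\ge n\{\Psi(v)+{\rm Ent}(g)-s_0/2\}-o_P(n).$$

Consequently,

$$-\log S\ge n\{\Psi(v)+{\rm Ent}(g)+c_0\alpha/4\}-o_P(n).$$

On the event $\|\hat m-c\|\ge t_0$, however, (A.10) and (A.15)–(A.17) give

$$-\log S\le n\{I^\circ(v)+{\rm Ent}(g_v)\}+o_P(n)=n\{\Psi(v)+{\rm Ent}(g)\}+o_P(n).$$

This event therefore has probability tending to zero. Since $t_0$ is arbitrary, (A.16) proves (i).

All vectors lie in the unit ball, so $E\|\hat m-\theta\|^2\to v$. Part (ii) follows from (A.4) and the identity $E\|\hat m-m^{\rm B}\|^2=E\|\hat m-\theta\|^2-E\|m^{\rm B}-\theta\|^2$. ∎

**Proof of Theorem 4.** By (A.2) and Lemma A.1, the conditions are unaffected by removing $o(n)$ observations. There are indices $j_n\le\log n$ with $J_{\omega^{(j_n)}}\to J^*$. By Theorem 2 or 3, one of the fits has squared error $v+o_P(1)$.

For a fit with squared error $w$, the variable $|u_{2i}-u_{2i-1}|-|\varepsilon_{2i}-\varepsilon_{2i-1}|$ has conditional variance at most $8$. Its conditional mean is

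$$E\{|\varepsilon_1-\varepsilon_2+\sqrt{2w}Z|-|\varepsilon_1-\varepsilon_2|\},$$

which is continuous and strictly increasing in $w$. Chebyshev's inequality and a union bound over the $\log n$ fits show that the selected fit has squared error at most $v+o_P(1)$. Together with (A.4), this gives (i) and (ii). ∎

**Proof of Theorem 5.** Here $\phi(b)=(c_kb^{\otimes k})_k$ and $\phi(b_1)'\phi(b_2)=\Gamma(b_1'b_2)$. Observe $W_t$ together with $\sqrt{ns}\,\beta$ in independent white noise, for variable $t$ and $s$. By rotation invariance and Gaussian concentration, the normalized information density converges along subsequences to a deterministic Lipschitz function $F(t,s)$. The classical formula for a spherical input gives $F(0,s)=(\kappa/2)\log(1+s/\kappa)$.

Apply Lemma A.1 to $\beta$. Wherever $\partial_sF$ exists, the inner product of two posterior draws tends to $q=1-2\partial_sF$. By (A.2), $\partial_tF=\{1-\Gamma(q)\}/2$ almost everywhere. Lemma A.2 identifies the limit, so (A) holds with

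$$I(t)=\min_q\Big[\frac t2\{1-\Gamma(q)\}-\frac\kappa2\{q+\log(1-q)\}\Big].$$

Thus $I^\circ$ is the convex envelope of the second term in (4.1), viewed as a function of $1-\Gamma(q)$. Since $H$ is strictly concave, taking this envelope does not change the minimizers of the sum. Hence (C2) holds with $v^*=1-\Gamma(q^*)$.

Let $\mathcal B_n$ be the sphere of radius $\sqrt{q^*}$. Condition (B1) holds because $\phi$ is Lipschitz on the unit ball. To verify (B2), put $\bar\beta=E(\beta\mid W_{s^*})$. As $c_1\ne0$, Lemma A.1 shows that the posterior covariance of $\beta$ tends to zero in Frobenius norm. For posterior draws $\beta^1,\beta^2$, both $(\beta^1)'\beta^2$ and $(\beta^1)'\bar\beta$ therefore equal $\|\bar\beta\|^2+o_P(1)$. It follows that $\|\eta-\phi(\bar\beta)\|\to0$. Since $\|\eta\|^2\to1-v^*$, we also have $\|\bar\beta\|^2\to q^*$. This proves (B2).

By rotation invariance, $\bar\pi_s\circ\phi$ is constant on $\mathcal B_n$, and by Lemma A.4(c) it is finite for large $n$. So $\hat\beta$ minimizes (2.6), and Theorem 3 applies. The first block of $\phi$ gives $E\|\hat\beta-E(\beta\mid X,y)\|^2\to0$. Hence $E\|\hat\beta-\beta\|^2=1-E\|\hat\beta\|^2+o(1)\to1-q^*$. ∎

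## References

Advani, M. and Ganguli, S. (2016). An equivalence between high dimensional Bayes optimal inference and M-estimation. arXiv:1609.07060.

Aubin, B., Krzakala, F., Lu, Y. M. and Zdeborová, L. (2020). Generalization error in high-dimensional perceptrons: approaching Bayes error with convex optimization. arXiv:2006.06560.

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Natl. Acad. Sci.* **116**, 5451-5460.

Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* **57**, 764-785.

Bean, D., Bickel, P. J., El Karoui, N. and Yu, B. (2013). Optimal M-estimation in high-dimensional regression. *Proc. Natl. Acad. Sci.* **110**, 14563-14568.

Bereyhi, A., Loureiro, B., Krzakala, F., Müller, R. R. and Schulz-Baldes, H. (2023). Bayesian inference with nonlinear generative models: comments on secure learning. *IEEE Trans. Inform. Theory* **69**.

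Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* **325**, 333-366.

Bradic, J., Fan, J. and Wang, W. (2011). Penalized composite quasi-likelihood for ultrahigh dimensional variable selection. *J. Roy. Statist. Soc. Ser. B* **73**, 325-349.

Celentano, M., Fan, Z., Lin, L. and Mei, S. (2023). Mean-field variational inference with the TAP free energy: geometric and statistical properties in linear models. arXiv:2311.08442.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* **50**, 170-196.

Chen, H.-B. and Xia, J. (2023). Free energy of multi-layer generalized linear models. *Comm. Math. Phys.* **400**.

Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.* **40**, 1878-1905.

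Duncan, T. E. (1970). On the calculation of mutual information. *SIAM J. Appl. Math.* **19**, 215-220.

Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Fyodorov, Y. V. (2019). A spin glass model for reconstructing nonlinearly encrypted signals corrupted by noise. *J. Stat. Phys.* **175**, 789-818.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* **50**, 265-289.

Gribonval, R. (2011). Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. Signal Process.* **59**, 2405-2410.

Guo, D., Wu, Y., Shamai, S. and Verdú, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inform. Theory* **57**, 2371-2385.

Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *Ann. Math. Statist.* **43**, 1449-1458.

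Jiang, X., Jiang, J. and Song, X. (2012). Oracle model selection for nonlinear models based on weighted composite quantile regression. *Statist. Sinica* **22**. doi:10.5705/ss.2010.203.

Lieb, E. H. and Loss, M. (2001). *Analysis*, 2nd ed. American Mathematical Society.

Liu, J. and Yu, Z. (2026). TAP accuracy below the fluctuation scale and universal posterior geometry in spherical linear models. arXiv:2609.20577.

Liu, S. X., Adhikari, T. and Pandit, P. (2026). Precise asymptotics of non-convex M-estimators. arXiv:2611.30798.

Mourrat, J.-C. (2021). Hamilton–Jacobi equations for mean-field disordered systems. *Ann. H. Lebesgue* **4**, 453-484.

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

Reeves, G. (2017). Additivity of information in multilayer networks via additive Gaussian noise transforms. *Proc. 55th Allerton Conference*.

Stojnic, M. (2013). Lifting $\ell_1$-optimization strong and sectional thresholds. Preprint.

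Tu, J., Wu, S., Zhang, Y. and Zhou, W.-X. (2026). Generalized rank regression. arXiv:2605.23318.

Vilucchio, M., Dandi, Y., Pirio Rossignol, M., Gerbelot, C. and Krzakala, F. (2025). Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv:2502.20003.

Xu, Y., Maillard, A., Zdeborová, L. and Krzakala, F. (2025). Fundamental limits of matrix sensing: exact asymptotics, universality, and applications. *Proc. Conference on Learning Theory*.

Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. *Ann. Statist.* **36**, 1108-1126.
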